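\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\re}{\operatorname{Re}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Identifiability of the Drift Prior in S-shaped Utility Maximization with VaR Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the critical wealth level in S-shaped utility maximization with VaR constraint determines the prior of the unobservable drift. For one risky asset and a bounded prior we prove that it does, up to reflection of the drift about the interest rate, from a single horizon and any interval of confidence levels. Among bounded priors it is also enough to know, at one confidence level, the critical wealth and the value function just above it. The proof rests on a linear independence theorem for Gaussian tails, obtained with planar Brownian motion. Identification fails with several risky assets, even up to orthogonal transformations: with two assets a continuum of bounded priors share all critical wealth levels and value functions at a given horizon, and with three assets two such priors share them at every horizon.
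\end{abstract}

\section{Introduction}

A value at risk (VaR) constraint cannot be met from every initial wealth. The least wealth that suffices is a quantile hedging price and is found with the Neyman--Pearson lemma, see \cite{fl99}. This threshold appears whenever the constraint is added to utility maximization, for example, \cite{bs01} treat concave utilities; \cite{dz20} treat the S-shaped utilities of \cite{kt79}, using the concavification method of \cite{car00}.

When the drift is unobservable, the threshold depends on the investor's prior. \cite{kar97} and \cite{sc99} maximize the probability of reaching a target under a prior on the drift; \cite{kz01} study utility maximization under a general prior. \cite{zdz25} solve the S-shaped problem with VaR constraint for a two-point prior. They obtain, for each confidence level $1-\varepsilon$, a critical wealth level $\hat x_\varepsilon$ that separates the feasible initial wealths from the infeasible ones.

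These papers go from the prior to the solution. Work in the opposite direction mostly concerns preferences, for example, \cite{cho14} infer a utility function from consumption and investment choices; \cite{az26} infer it from the value function when the pricing kernel is given. \cite{cz00} study the recovery of beliefs as well, from observed choices. Unlike choices, critical wealth levels are not indexed by the state of the market. They amount to the optimal receiver operating characteristic (ROC) curve of a testing problem, and such a curve is known to determine the law of the likelihood ratio, see \cite[Proposition 1]{hk22}. Here this gives the law of the pricing kernel, but it does not say which states are the cheap ones. We know of no result that passes from this law to the prior.

In this paper we ask whether the curve $\varepsilon\mapsto\hat x_\varepsilon$ of \cite{zdz25} determines the prior. An orthogonal transformation of the market price of risk leaves the curve unchanged, so identification can only hold up to such transformations. For one risky asset the only nontrivial one replaces the drift $\mu$ by $2r-\mu$, where $r$ is the interest rate. The answer depends on the number $d$ of risky assets.
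\begin{itemize}
\item If $d=1$, a bounded prior is identified among all priors by any arc of the curve at one horizon. It is identified among bounded priors by one critical wealth level and the value function on an arbitrarily short interval starting there (Theorem \ref{thm_main}). Sub-Gaussian priors are identified within their class by the curves along a sequence of horizons tending to zero (Theorem \ref{thm_subg}).
\item If $d\ge2$, one horizon is not enough, even for bounded priors. If $d\geq3$, all horizons together are not enough (Theorems \ref{thm_two} and \ref{thm_three}).
\end{itemize}

The case $d=1$ is elementary when the sign of $\mu-r$ is known, because the pricing kernel is then monotone in the stock price. When the prior charges both sides of $r$, as in the numerical examples of \cite{zdz25}, the cheapest way to meet the constraint is to meet it in both tails of the stock price. The curve reveals only the sum of two Gaussian tail probabilities, and we must show that the sum determines its terms.

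To do so, we prove that Gaussian tails composed with inverse branches of entire functions of exponential type satisfy no linear relations except the obvious ones (Proposition \ref{prop_indep}). We start from the Wronskian argument of \cite{bor97}. Borel's theorem concerns entire functions and does not apply here, since inverse branches may have infinitely many sheets. We control the number of sheets by continuing the branches along a planar Brownian path. The use of Brownian motion in value distribution theory goes back to \cite{dav75} and \cite{carne86}.

Section \ref{sec_model} sets up the model and reduces the question to the law of a likelihood ratio. Section \ref{sec_main} proves identification for one risky asset. Section \ref{sec_ex} constructs the examples with several risky assets, and Section \ref{sec_conc} lists what remains open.

\section{Model and Equivalent Problem}\label{sec_model}

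We use the model of \cite{zdz25}, with $d$ risky assets and a general prior. The interest rate $r$ is constant and the risky prices satisfy
\[
dS(t)=\operatorname{diag}(S(t))\,(\mu\,dt+\sigma\,dW(t)),
\]
where $W$ is a $d$-dimensional Brownian motion, $\sigma$ is a known invertible matrix, and $\mu$ is a random vector independent of $W$. The investor observes only the filtration $\mathbb F^S$ generated by $S$. We call the law $\nu$ of the market price of risk $\beta=\sigma^{-1}(\mu-r\mathbf 1)$ the \emph{prior}. A prior is \emph{bounded} if it has compact support. Two priors are \emph{congruent} if one is the image of the other under an orthogonal map of $\R^d$.

Admissible strategies are self-financing and $\mathbb F^S$-progressively measurable, and keep wealth nonnegative. The utility function is
\[
U(x)=\begin{cases}-U_2(\theta-x),&0\le x<\theta,\\ U_1(x-\theta),&x\ge\theta,\end{cases}
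\]
where $U_1,U_2$ are continuous, strictly increasing and concave on $[0,\infty)$ and vanish at $0$. We assume $U_1(x)\le C(1+x^\gamma)$ for some $\gamma\in(0,1)$, which follows from the asymptotic elasticity condition in \cite{zdz25}. Given a floor $L\in(0,\theta)$, a horizon $T>0$ and $\varepsilon\in(0,1)$, the investor maximizes $\E[U(X(T))]$ subject to $\P(X(T)\ge L)\ge1-\varepsilon$. Throughout, $r,\sigma,L,U$ are fixed and only the prior is unknown.

\subsection{Change of measure and equivalent formulation}

The filtration $\mathbb F^S$ is generated by $B(t)=W(t)+\beta t$. Define
\[
F_\nu(T,y)=\int_{\R^d}\exp\Big(b\cdot y-\frac12|b|^2T\Big)\nu(db),\qquad F(T)=F_\nu(T,B(T)).
\]
Conditioning on $\beta$ and using Girsanov's theorem, we see that $F(T)=d\P/dQ$ on $\mathcal F^S_T$, where $Q$ is the measure under which $B$ is a Brownian motion, see \cite{kz01}. The market is complete in $\mathbb F^S$, with risk-neutral measure $Q$ and pricing kernel $\xi=e^{-rT}/F(T)$. The value function is therefore
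\begin{equation}\label{value}
u_\nu(x;\varepsilon,T)=\sup\big\{\E[U(X)]:\ X\ge0,\ \E[\xi X]\le x,\ \P(X\ge L)\ge1-\varepsilon\big\},
\end{equation}
where $X$ is $\mathcal F_T^S$-measurable and $\sup\emptyset=-\infty$. Choose $\xi^*>0$ and $A^*\in\mathcal F^S_T$ with
\begin{equation}\label{Astar}
\P(A^*)=1-\varepsilon,\qquad\{\xi<\xi^*\}\subset A^*\subset\{\xi\le\xi^*\}.
\end{equation}
By the Neyman--Pearson lemma, \eqref{value} is feasible if and only if $x$ is at least
\begin{equation}\label{crit}
\hat x_\nu(\varepsilon,T)=Le^{-rT}\min\{Q(A):A\in\mathcal F_T^S,\ \P(A)\ge1-\varepsilon\}=L\,\E[\xi\ind_{A^*}].
\end{equation}
For $d=1$ and a two-point prior this is the critical wealth level in \cite[Theorem 3.1]{zdz25}.

Write $q_\nu(c)=Q(F(T)>c)$. The next proposition combines two known facts, see \cite{hk22} and \cite{dyb88}.

\begin{proposition}\label{prop_law}
Fix $T$ and two priors $\nu,\tilde\nu$. Then $\hat x_\nu(\cdot,T)=\hat x_{\tilde\nu}(\cdot,T)$ on $(0,1)$ if and only if $q_\nu=q_{\tilde\nu}$. In that case $u_\nu(x;\varepsilon,T)=u_{\tilde\nu}(x;\varepsilon,T)$ for all $x$ and $\varepsilon$.
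\end{proposition}

\begin{proof}
For $c>0$ we have
\[
\E^Q[(F(T)-c)^+]=\sup_A\{\P(A)-cQ(A)\}=\sup_{0<\varepsilon<1}\{1-\varepsilon-ce^{rT}\hat x_\nu(\varepsilon,T)/L\},
\]
and the right derivative of the left side is $-q_\nu(c)$. Conversely, $q_\nu$ determines the $\P$-law of $\xi$. This law is degenerate if $\nu=\delta_0$. Otherwise $F_\nu(T,\cdot)$ is real analytic and nonconstant, so the law has no atoms and \eqref{crit} depends only on it. By the Hardy--Littlewood inequality, replacing $X$ in \eqref{value} by the nonincreasing function of $\xi$ with the same law does not increase its cost. Hence \eqref{value} also depends only on the law of $\xi$.
\end{proof}

Since the $Q$-law of $B(T)$ is invariant under orthogonal maps, congruent priors have the same critical wealth levels and value functions.

\subsection{Dual value function}

Fix $\varepsilon$ and $T$, and define, for $y>0$,
\[
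v_\nu(y)=\sup_{x\ge0}\{u_\nu(x;\varepsilon,T)-xy\},\qquad k(y)=\max_{x\ge L}\{U(x)-U(L)-y(x-L)\}.
\]
The function $k$ is nonnegative, and positive for small $y$. As $U$ is convex on $[0,\theta]$, grows sublinearly and $L<\theta$, the slopes $(U(x)-U(L))/(x-L)$, $x>L$, are bounded by a constant $c_*$. With $\alpha=\gamma/(1-\gamma)$ we get
\begin{equation}\label{kbound}
k(y)=0\quad\text{for }y\ge c_*,\qquad k(y)\le Cy^{-\alpha}\quad\text{for }y>0.
\end{equation}
Large values of $y$ correspond to Case III in the proof of \cite[Theorem 3.1]{zdz25}, and the Lagrange argument used there gives the following formula.

\begin{proposition}\label{prop_dual}
If $\nu$ is bounded, then $v_\nu$ is finite and, for all sufficiently large $y$,
\begin{equation}\label{dual}
v_\nu(y)=\E[k(y\xi)]+(1-\varepsilon)U(L)+\varepsilon U(0)-y\,\hat x_\nu(\varepsilon,T).
\end{equation}
\end{proposition}

\begin{proof}
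Since $\nu$ is bounded, $1/\xi$ has moments of all positive orders. Finiteness follows from $U(x)-xy\le C(1+y^{-\alpha})$. Take $y$ so large that $y\xi^*\ge c_*$ and $\lambda:=yL\xi^*-U(L)+U(0)\ge0$, and maximize
\[
U(x)+\lambda\ind_{\{x\ge L\}}-y\xi x
\]
over $x\ge0$. By convexity of $U$ on $[0,L]$, we need only compare $x=0$ with $x\ge L$. The first gives $U(0)$, and the maximum over the second is $U(0)+k(y\xi)+yL(\xi^*-\xi)$. By \eqref{Astar} and \eqref{kbound}, $k(y\xi)=0$ off $A^*$. So a maximizer $X^*$ is given by $0$ off $A^*$, and on $A^*$ by the smallest maximizer in the definition of $k(y\xi)$. Its cost is finite because $y\xi(X^*-L)\le2k(y\xi/2)$, and $\P(X^*\ge L)=1-\varepsilon$. Thus every $X$ that is feasible in \eqref{value} satisfies
\[
\E[U(X)]-xy\le\E[U(X)+\lambda\ind_{\{X\ge L\}}-y\xi X]-\lambda(1-\varepsilon)\le\E[U(X^*)-y\xi X^*],
\]
with equality for $X=X^*$ and $x=\E[\xi X^*]$. The last expression is the right side of \eqref{dual}.
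\end{proof}

\section{Main Results}\label{sec_main}

In this section $d=1$. Put $f(z)=F_\nu(T,\sqrt T z)$. This function is entire, and positive and convex on $\R$. If $\nu$ is bounded, it is of \emph{exponential type}, that is, $|f(z)|\le Ce^{C|z|}$ on $\C$ for some $C$.

Let $\mathcal L_\nu$ be the list that contains $f$ if $\nu((0,\infty))>0$ and contains $f(-\,\cdot)$ if $\nu((-\infty,0))>0$. The two entries may coincide. For $g\in\mathcal L_\nu$ and $c>\inf_\R f$, let $z_g(c)$ be the largest real solution of $g(z)=c$. Convexity gives $g'(z_g(c))>0$, so $z_g$ is real analytic with $z_g'>0$. With $\bar\Phi$ the standard normal tail function,
\begin{equation}\label{tails}
q_\nu(c)=\sum_{g\in\mathcal L_\nu}\bar\Phi(z_g(c)),\qquad c>\inf_\R f.
\end{equation}
An equality $q_\nu=q_{\tilde\nu}$ is thus a linear relation among at most four Gaussian tails. To analyse such relations we first show that a function of exponential type has bounded valence on most discs of a fixed radius. We write $D(w,K)$ for the closed disc with centre $w$ and radius $K$.

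\begin{lemma}\label{lem_val}
Let $g$ be a nonconstant entire function of exponential type and let $K,\delta>0$. There is $N$ with the following property. For all large $\rho$, and all $w\in D(0,2\rho)$ outside a set of area at most $\delta\rho^2$, the function $g$ takes no value at more than $N$ points of $D(w,K)$.
\end{lemma}

\begin{proof}
The function $h=g'$ is of exponential type and is not identically zero. Put $s=6\rho$. By Jensen's formula, $h$ has $O(\rho)$ zeros $\zeta$ in $|\zeta|<s$, counted with multiplicity, and the mean of $|\log|h||$ on $|z|=s$ is $O(\rho)$. The differentiated Poisson--Jensen formula reads
\[
\frac{h'(z)}{h(z)}=\frac1{2\pi}\int_0^{2\pi}\frac{2se^{i\phi}\log|h(se^{i\phi})|}{(se^{i\phi}-z)^2}\,d\phi+\sum_{|\zeta|<s}\Big(\frac1{z-\zeta}+\frac{\bar\zeta}{s^2-\bar\zeta z}\Big).
\]
For $|z|\le3\rho$ it gives $|h'(z)/h(z)|\le C+\Sigma(z)$, where $\Sigma(z)=\sum_{|\zeta|<s}|z-\zeta|^{-1}$ and $C$ does not depend on $\rho$.

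Each term of $\Sigma$ has integral at most $4\pi\rho$ over $D(0,2\rho)$. By Markov's inequality there is $C'$, independent of $\rho$, such that $\Sigma(w)\le C'$ on $D(0,2\rho)$ outside a set of area $\delta\rho^2/2$. We also discard the points within $2K$ of one of the zeros, which have area $O(\rho)$. For every remaining $w$ we have $|h'/h|\le M:=C+2C'$ on $D(w,K)$.

Let $z_0,z_1\in D(w,K)$ with $0<|z_1-z_0|\le1/M$. On the segment joining them $|\arg(h/h(z_0))|\le1<\pi/2$, so integration gives $g(z_1)\ne g(z_0)$. Points of $D(w,K)$ with a common value are therefore more than $1/M$ apart, and there are at most $(2KM+1)^2$ of them.
\end{proof}

\begin{proposition}\label{prop_indep}
Let $f_1,\dots,f_n$ be entire functions of exponential type. Let $z_1,\dots,z_n$ be holomorphic on an open disc $\Delta$, with $f_j(z_j(c))=c$ for $c\in\Delta$ and $z_i^2\not\equiv z_j^2$ for $i\ne j$. Then the functions $e^{-z_j^2/2}z_j'$, $j=1,\dots,n$, are linearly independent over $\C$.
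\end{proposition}

\begin{proof}
Write $e_j=e^{-z_j^2/2}z_j'$ and suppose the claim fails. Passing to a minimal dependent subfamily, we may assume that
\begin{equation}\label{relation}
a_1e_1+\dots+a_ne_n=0,\qquad a_j\ne0\ \text{ for all }j,
\end{equation}
and that any $n-1$ of the $e_j$ are independent. Since $z_j'=1/f_j'(z_j)\ne0$, we have $n\ge2$. We shall show that $z=(z_1,\dots,z_n)$ traces an algebraic curve and then derive a contradiction. We use the maximum norm on $\C^n$.

\medskip\noindent\emph{Step 1: Wronskians.}
By induction, the $m$th derivative of $e_j$ is $e^{-z_j^2/2}f_j'(z_j)^{-2m-1}$ times a polynomial in $z_j$ and the derivatives of $f_j$ at $z_j$. Consider the $n$ Wronskians of the families $(a_je_j)_{j\ne i}$. None vanishes identically, and by \eqref{relation} they agree up to sign. Multiplying them by $\prod_je^{z_j^2/2}f_j'(z_j)^{2n}$, we obtain
\begin{equation}\label{wronsk}
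e^{z_1^2/2}H_1(z)=\dots=e^{z_n^2/2}H_n(z)\not\equiv0\quad\text{on }\Delta,
\end{equation}
where each $H_i(p)$ is a polynomial in the coordinates $p_j$ and the values $f_j^{(m)}(p_j)$. In particular $H_i$ is entire on $\C^n$ and, for some $C_0>0$,
\begin{equation}\label{growth}
\log|H_i(p)|\le C_0(1+\|p\|).
\end{equation}

\medskip\noindent\emph{Step 2: Lifting Brownian paths.}
The analytic set $V=\{p\in\C^n:f_1(p_1)=\dots=f_n(p_n)\}$ has pure dimension one, since it is defined by $n-1$ equations and $p\mapsto p_1$ has discrete fibres on it. Let $\Gamma$ be the irreducible component containing $z(\Delta)$. An entire function either vanishes on $\Gamma$ or has countably many zeros there. Hence the equalities in \eqref{wronsk} hold on all of $\Gamma$, and the complement in $\Gamma$ of
\[
\Gamma^\circ=\Big\{p\in\Gamma:\ H_1(p)\prod_jf_j'(p_j)\ne0\Big\}
\]
is countable. Let $E\subset\C$ be the set of first coordinates of the points of $\Gamma\setminus\Gamma^\circ$. No $H_j$ vanishes on $\Gamma^\circ$. Near each point of $\Gamma^\circ$ the set $V$, and so $\Gamma$, is a holomorphic graph over the first coordinate.

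Fix $w\notin E$ and let $Z$ be a planar Brownian motion started at $w$, on an auxiliary space with probability $\mathbf P$ and expectation $\mathbf E$. Almost surely $Z$ avoids the countable set $E$. For each $p\in\Gamma$ with $p_1=w$ there is a unique maximal continuous path $Z^p$ in $\Gamma^\circ$ with $Z^p(0)=p$ and first coordinate $Z$.

If this lift has a finite lifetime $t_*$, then $\|Z^p(t)\|\to\infty$ as $t\uparrow t_*$. Indeed, a finite limit point would belong to $\Gamma$ and have first coordinate $Z(t_*)\notin E$. It would then belong to $\Gamma^\circ$, and the local graph there would extend the lift. So, for $R>\|p\|$, the lift is defined up to and including the finite stopping time
\[
\tau^p=\inf\{t:\|Z^p(t)\|=2R\}.
\]
Let also $\tau=\inf\{t:|Z(t)|=R\}$.

\medskip\noindent\emph{Step 3: The coordinates of a lift are close to $\pm Z$ at time $\tau$.}
Stop all processes at $\tau^p$ and define
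\[
M_j=C_0(1+2R)-\log|H_j(Z^p)|,\qquad Y_j=\tfrac12\big((Z_j^p)^2-Z^2\big).
\]
Locally in time, $M_j$ is a harmonic function of $Z$ and $Y_j$ is a holomorphic function of $Z$. By It\^o's formula both are continuous local martingales, and the real and imaginary parts of $Y_j$ have the same quadratic variation. By \eqref{growth}, $M_j\ge0$, and by \eqref{wronsk}, $\re Y_j=M_j-M_1$.

Take $R$ so large, depending on $p$, that $M_j(0)\le3C_0R$ and $|Y_j(0)|\le R$ for all $j$. The maximal inequality for nonnegative supermartingales gives $\mathbf P(\sup M_j\ge x)\le3C_0R/x$, whence $\mathbf E[\sup M_j^{1/2}]\le2(3C_0R)^{1/2}$. The Burkholder--Davis--Gundy inequalities with exponent $1/2$ \cite[Theorem IV.4.1]{ry99} then give
\[
\mathbf E\big[\sup|Y_j-Y_j(0)|^{1/2}\big]\le C_1\mathbf E\big[\langle\re Y_j\rangle_{\tau^p}^{1/4}\big]\le C_2\mathbf E\big[(\sup M_j+\sup M_1)^{1/2}\big]\le C_3\sqrt R,
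\]
where $C_1,C_2$ are universal and $C_3$ depends only on $C_0$. By Markov's inequality there is $K$, \emph{depending only on $C_0$ and $n$}, such that the event
\[
G^p=\big\{|Z_j^p(t)^2-Z(t)^2|\le KR\ \text{ for all }j\text{ and all }t\le\tau^p\big\}
\]
has probability at least $3/4$ for all large $R$.

Let $R>K$. On $G^p$ we have $\tau<\tau^p$, as otherwise evaluation at $\tau^p$ would give $4R^2\le R^2+KR$. At time $\tau$ the larger of $|Z_j^p-Z|$ and $|Z_j^p+Z|$ is at least $R$, so the smaller is at most $K$. Thus
\begin{equation}\label{close}
Z_j^p(\tau)\in D(Z(\tau),K)\cup D(-Z(\tau),K)\quad\text{for all }j,\text{ on }G^p.
\end{equation}

\medskip\noindent\emph{Step 4: Counting sheets.}
Apply Lemma \ref{lem_val} to each $f_j$ with this $K$ and $\delta=1/(4n)$, and let $N$ be the largest of the resulting bounds. Call $w'\in\C$ good if no $f_j$ takes any value at more than $N$ points of $D(w',K)$ or at more than $N$ points of $D(-w',K)$. For large $\rho$, the points of $D(0,2\rho)$ that are not good lie in a set of area at most $\rho^2/2$. By Fubini's theorem there are arbitrarily large $R$ for which at least $7/8$ of the circle $|w'|=R$ is good. If $R\ge3|w|$, the density of $Z(\tau)$ with respect to the uniform law on this circle is at most $2$. For such $R$ the event $G$ that $Z(\tau)$ is good has probability at least $3/4$.

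Let $p^1,\dots,p^m$ be distinct points of $\Gamma$ with first coordinate $w$. Lift the same path $Z$ from all of them, and choose $R$ as above and large enough for each of them. By uniqueness of lifts, those that are defined at time $\tau$ are at distinct points at that time. Their $j$th coordinates all solve $f_j(\cdot)=f_1(Z(\tau))$. By \eqref{close}, at most $(2N)^{n-1}$ of the events $G^{p^i}$ can occur at any point of $G$. Hence
\[
\frac m2\le\sum_{i=1}^m\mathbf P(G\cap G^{p^i})\le(2N)^{n-1}.
\]
The bound does not depend on $w$. So the first coordinate takes every value outside a countable set at most $2(2N)^{n-1}$ times on $\Gamma$. By symmetry, a bound of the same kind holds for every coordinate.

\medskip\noindent\emph{Step 5: The curve is algebraic.}
The area of a complex curve is the sum of the areas of its coordinate projections, counted with multiplicity. By Step 4, the area of $\Gamma$ in the ball of radius $R$ is $O(R^2)$. The theorem of \cite{sto64}, see also \cite[Section 17]{chi89}, states that a closed analytic subset of $\C^n$ of pure dimension one with this area growth is algebraic. Shrinking $\Delta$ and taking $s=z_1$ as the variable, we conclude that every $z_j$ is an algebraic function of $s$.

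\medskip\noindent\emph{Step 6: The algebraic case.}
Relation \eqref{relation} becomes $\sum_ja_je^{-z_j^2/2}\,dz_j/ds=0$ and is still minimal. Each derivative in $s$ of its $j$th term is $e^{-z_j^2/2}$ times an algebraic function. Comparing Wronskians as in Step 1, we find that $\exp((z_j^2-s^2)/2)$ is algebraic in $s$. The exponential of a nonconstant algebraic function is not algebraic. Hence $z_j^2=s^2+c_j$ for constants $c_j$, which are distinct by assumption, with $c_1=0$. Then $dz_j/ds=s/z_j$, and in the variable $x=s^2$ the relation reads
\[
\sum_{j=1}^na_je^{-c_j/2}(x+c_j)^{-1/2}=0
\]
for suitable branches. Continue it along a path that tends to $x=0$ and avoids $-c_2,\dots,-c_n$. The first term is unbounded and the others are bounded, a contradiction.
\end{proof}

We can now prove identification. Recall that for $d=1$ two priors are congruent if they are equal or are exchanged by $\mu\mapsto2r-\mu$.

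\begin{theorem}\label{thm_main}
Let $d=1$ and $T>0$, and let $\nu$ be a bounded prior. A prior $\tilde\nu$ is congruent to $\nu$ if either of the following conditions holds.
\begin{enumerate}
\item $\hat x_\nu(\varepsilon,T)=\hat x_{\tilde\nu}(\varepsilon,T)$ for all $\varepsilon$ in a set with an accumulation point in $(0,1)$.
\item $\tilde\nu$ is bounded and, for some $\varepsilon\in(0,1)$ and $\delta>0$, we have $\hat x_\nu(\varepsilon,T)=\hat x_{\tilde\nu}(\varepsilon,T)=:\hat x$ and
\[
u_\nu(x;\varepsilon,T)=u_{\tilde\nu}(x;\varepsilon,T),\qquad\hat x\le x\le\hat x+\delta.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that in both cases
\begin{equation}\label{goal}
\tilde\nu\text{ is bounded and }q_\nu(c)=q_{\tilde\nu}(c)\text{ for all large }c.
\end{equation}

\medskip\noindent\emph{Case I: condition 1 holds.}
The critical wealth level of any prior is real analytic in $\varepsilon\in(0,1)$. For the prior $\delta_0$ it equals $Le^{-rT}(1-\varepsilon)$. For any other prior, \eqref{tails} shows that $c\mapsto\varepsilon=\P(F(T)\le c)$ is an analytic bijection from $(\inf f,\infty)$ to $(0,1)$ with derivative $-cq_\nu'(c)>0$, and $\hat x_\nu(\varepsilon,T)=Le^{-rT}q_\nu(c)$. So the two curves agree on $(0,1)$, and $q_\nu=q_{\tilde\nu}$ by Proposition \ref{prop_law}.

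Choose $a>0$ with $\sqrt T|b|\le a$ on the support of $\nu$. Then $f(z)\le e^{a|z|}$, so $q_\nu(c)\le2\bar\Phi(a^{-1}\log c)$ for $c>1$. Suppose $\tilde\nu$ charges $\{\sqrt T|b|\ge2a\}$. Then for some $\kappa>0$ we have $F_{\tilde\nu}(T,\sqrt Tz)\ge\kappa e^{2a|z|}$ on $[0,\infty)$ or on $(-\infty,0]$, so $q_{\tilde\nu}(c)\ge\bar\Phi((2a)^{-1}\log(c/\kappa))$ for $c>\kappa$. These bounds are incompatible as $c\to\infty$, which proves \eqref{goal}.

\medskip\noindent\emph{Case II: condition 2 holds.}
For $y\ge1$ and $x\ge\hat x+\delta$,
\[
u_\nu(x;\varepsilon,T)-xy\le v_\nu(1)-(y-1)(\hat x+\delta),
\]
whereas $u_\nu(\hat x;\varepsilon,T)-\hat xy\ge U(0)-\hat xy$. For large $y$ the supremum defining $v_\nu(y)$ may therefore be restricted to $[\hat x,\hat x+\delta]$. The same is true for $\tilde\nu$, so $v_\nu(y)=v_{\tilde\nu}(y)$ for large $y$.

Let $\eta$ be the difference of the $\P$-laws of $-\log\xi$ in the two models, restricted to $[0,\infty)$. Its total variation has all exponential moments, as both priors are bounded. By \eqref{dual} and \eqref{kbound} there is $y_1\ge c_*$ such that
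\[
h(y):=\int k(ye^{-t})\,\eta(dt)
\]
vanishes for $y\ge y_1$. Moreover, $|h(y)|\le Cy^{-\alpha}$ for all $y>0$. The function $M(s)=\int e^{st}\eta(dt)$ is entire and is bounded on $\re s\le\alpha+1$. For $\re s>\alpha+1$, Fubini's theorem gives
\[
\int_0^{y_1}(y/y_1)^sh(y)\frac{dy}y=M(s)\int_0^{y_1}(y/y_1)^sk(y)\frac{dy}y.
\]
Both integrals are bounded holomorphic functions on this half-plane, and the second is positive for real $s$.

Krein's theorem states that an entire function is of exponential type if it is a quotient of bounded holomorphic functions in each of two complementary half-planes, see \cite[Lecture 16]{lev96}. So $M$ is of exponential type. It is also bounded on the imaginary axis, and by the Paley--Wiener--Schwartz theorem $\eta$ has compact support. Thus the two $\P$-laws of $F(T)$ agree near infinity. Since $q_\nu(c)=\E[F(T)^{-1}\ind_{\{F(T)>c\}}]$, we obtain \eqref{goal}.

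\medskip
It remains to deduce congruence from \eqref{goal}. Differentiating \eqref{tails}, we get
\[
\sum_{g\in\mathcal L_\nu}e^{-z_g^2/2}z_g'=\sum_{g\in\mathcal L_{\tilde\nu}}e^{-z_g^2/2}z_g'
\]
for large real $c$. Choose a large $c_0$ at which every $z_g$ is positive. The functions $z_g$ and this identity extend holomorphically to a disc about $c_0$. If $z_g^2\equiv z_{\tilde g}^2$ there, then $z_g\equiv z_{\tilde g}$ by positivity, and so $g=\tilde g$. By Proposition \ref{prop_indep}, the terms belonging to distinct functions $g$ are linearly independent. Hence $\mathcal L_\nu$ and $\mathcal L_{\tilde\nu}$ have the same entries. If the lists are empty, both priors are $\delta_0$. Otherwise $F_{\tilde\nu}(T,\cdot)$ equals $F_\nu(T,\cdot)$ or $F_\nu(T,-\,\cdot)$, and uniqueness of Laplace transforms completes the proof.
\end{proof}

\begin{remark}
Take the prior of \cite{zdz25}, with mass $p$ at $\mu^h$ and $1-p$ at $\mu^l$. By Theorem \ref{thm_main}, the only other prior that can have its critical wealth curve, discrete or not, has mass $p$ at $2r-\mu^h$ and $1-p$ at $2r-\mu^l$. Condition 2 has no analogue for unconstrained power utility, whose value function is a constant times a power of $x$ and so reveals a single number. In statistical terms, condition 1 says that the optimal ROC curve for testing $N(0,1)$ against a Gaussian location mixture with compactly supported mixing law determines that law up to reflection.
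\end{remark}

Theorem \ref{thm_main} does not cover Gaussian priors, for which $f$ has order two. With more horizons they can be treated by moments. Call $\nu$ \emph{sub-Gaussian} if $\int e^{ab^2}\nu(db)<\infty$ for some $a>0$.

\begin{theorem}\label{thm_subg}
Let $d=1$ and let $\nu,\tilde\nu$ be sub-Gaussian. If $\hat x_\nu(\cdot,T)=\hat x_{\tilde\nu}(\cdot,T)$ along a sequence of horizons $T\downarrow0$, then $\nu$ and $\tilde\nu$ are congruent.
\end{theorem}

\begin{proof}
Let $m_n,\tilde m_n$ be the moments of the priors, which determine them. Let $\beta_1,\beta_2,\dots$ be independent with law $\nu$ and put $J_k=\sum_{i<j\le k}\beta_i\beta_j$. Gaussian integration gives $\E^Q[F(T)^k]=\E[e^{TJ_k}]$, and the right side is analytic near $T=0$. By Proposition \ref{prop_law}, the numbers $\E[J_k^n]$ are the same for both priors.

The case $k=2$ gives $m_n^2=\tilde m_n^2$, so we are done if all odd moments vanish. Otherwise let $l$ be the least odd index with $m_l\ne0$, and reflect $\tilde\nu$ if necessary so that $\tilde m_l=m_l$. Suppose there is a least $n$ with $m_n\ne\tilde m_n$. Then $n$ is odd, $n>l$ and $\tilde m_n=-m_n\ne0$. Each variable has degree at most $n$ in $J_k^n$, and the part of degree $n$ in $\beta_1$ is $\beta_1^n(\beta_2+\dots+\beta_k)^n$. Hence
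\[
\E[J_k^n]=\binom k2m_n^2+k\,m_n\sum_{i=2}^n\binom{k-1}{i}A_i+(\text{a polynomial in }m_1,\dots,m_{n-1}),
\]
where
\[
A_i=\sum_{\substack{n_1+\dots+n_i=n\\ n_1,\dots,n_i\ge1}}\frac{n!}{n_1!\cdots n_i!}\,m_{n_1}\cdots m_{n_i}
\]
involves only moments of order less than $n$. Comparing the two priors for all $k$, we get $A_i=0$ for $2\le i\le n$. If $l=1$, however, $A_n=n!\,m_1^n\ne0$. If $l\ge3$, take $i=1+(n-l)/2$. A nonzero term of $A_i$ has all indices at least $2$ and one index at least $l$, so its indices are a permutation of $(l,2,\dots,2)$. Then $A_i$ is a positive multiple of $m_lm_2^{i-1}\ne0$. In both cases we have a contradiction.
\end{proof}

\section{Examples with Several Risky Assets}\label{sec_ex}

Write $y=(\rho\cos\phi,\rho\sin\phi,y')\in\R^d$. When $y=B(T)$, the angle $\phi$ is uniform and independent of $(\rho,y')$ under $Q$. So, if
\begin{equation}\label{twist}
F_\nu(T,y)=A(\rho,y')+\re\big[e^{i\phi}C(\rho,y')\big],
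\end{equation}
then $q_\nu$ depends only on $A$ and $|C|$. We change $C$ without changing $|C|$ by conjugating some of its factors, a familiar device in phase retrieval, see \cite{rs82}. The task is to do this within the class of probability priors.

Let $\varsigma_a$ be the uniform law on the circle of radius $a$ about the origin of $\R^2$. With $I_0,I_1$ the modified Bessel functions, we have, for $y\in\R^2$,
\begin{equation}\label{bessel}
\int e^{b\cdot y}\varsigma_a(db)=I_0(a\rho),\qquad\int e^{b\cdot y}e^{i\arg b}\varsigma_a(db)=e^{i\phi}I_1(a\rho).
\end{equation}
We construct the examples in $\R^2$ and $\R^3$, and their supports span these spaces. Appending zero coordinates to $\beta$ then gives examples in all higher dimensions, because a congruence must preserve the common span of the supports.

\subsection{One horizon}

\begin{theorem}\label{thm_two}
Let $d\ge2$ and $T>0$. There is a continuum of pairwise noncongruent bounded priors for which $\hat x_\nu(\varepsilon,T)$ and $u_\nu(x;\varepsilon,T)$ are the same for all $\varepsilon$ and $x$.
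\end{theorem}

\begin{proof}
Let $d=2$ and $a_j=2^{-j}$. For a sequence $\omega=(\omega_j)_{j\ge1}$ of signs, define
\begin{align*}
\kappa&=\varsigma_1*(\delta_0+a_1\varsigma_{a_1})*(\delta_0+a_2\varsigma_{a_2})*\cdots,\\
\kappa_\omega&=(e^{i\arg b}\varsigma_1)*(\delta_0+i\omega_1a_1\varsigma_{a_1})*(\delta_0+i\omega_2a_2\varsigma_{a_2})*\cdots.
\end{align*}
Both convolutions converge in total variation and are supported in $\{|b|\le2\}$. We have $|\kappa_\omega|\le\kappa$ and $\kappa\ge\varsigma_1$, and $\kappa_\omega$ changes sign under $b\mapsto-b$. Hence there is $c>0$, independent of $\omega$, such that
\[
\nu_\omega(db)=c\,e^{|b|^2T/2}(2\kappa+\re\kappa_\omega)(db)
\]
is a bounded prior whose support contains the unit circle. By \eqref{bessel}, it satisfies \eqref{twist} with $A$ independent of $\omega$ and
\[
C_\omega(\rho)=c\,I_1(\rho)\prod_{j\ge1}\big(1+i\omega_ja_jI_0(a_j\rho)\big).
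\]
As $|C_\omega|$ does not depend on $\omega$, Proposition \ref{prop_law} gives the equality of critical wealth levels and value functions.

For $\rho>0$, $C_\omega(\rho)$ is nonzero with argument $\psi_\omega(\rho)=\sum_j\omega_j\arctan(a_jI_0(a_j\rho))$. An orthogonal map of the plane acts by $\phi\mapsto\pm\phi+\text{const}$. So, if $\nu_\omega$ and $\nu_{\omega'}$ are congruent, then $\psi_{\omega'}=\pm\psi_\omega+\text{const}$. Now
\[
\psi_\omega''(0)=\frac12\sum_j\omega_jt_j,\qquad t_j=\frac{8^{-j}}{1+4^{-j}}.
\]
Since $t_j\ge\frac458^{-j}>\sum_{m>j}t_m$, this number determines $\omega$. Hence $\omega'=\pm\omega$, and the priors with $\omega_1=1$ are pairwise noncongruent.
\end{proof}

\subsection{All horizons}

\begin{theorem}\label{thm_three}
Let $d\ge3$. There are two noncongruent bounded priors for which $\hat x_\nu(\varepsilon,T)$ and $u_\nu(x;\varepsilon,T)$ are the same for all $\varepsilon$, $x$ and $T$.
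\end{theorem}

\begin{proof}
Let $d=3$ and let $\nu_\pm$ be the law of $(a\cos\varphi,a\sin\varphi,h)$, where $(a,h)$ is uniform on $\{1,2\}\times\{0,1\}$ and, given $(a,h)$, the angle $\varphi$ has density
\[
\frac1{2\pi}\Big(1+\cos\big(\varphi+\tfrac\pi2(a\pm h)\big)\Big).
\]
The cosine equals $\re[e^{i\varphi}i^a(\pm i)^h]$. By \eqref{bessel}, for every $T$ the two priors satisfy \eqref{twist} with the same $A$ and with
\[
C_\pm(\rho,y_3)=\frac14\big(1\pm ie^{y_3-T/2}\big)\sum_{a=1}^2i^ae^{-a^2T/2}I_1(a\rho).
\]
Thus $|C_+|=|C_-|$, and Proposition \ref{prop_law} applies at every horizon.

Both priors are supported on the same four circles, which lie at distances $1,2,\sqrt2,\sqrt5$ from the origin. An orthogonal map carrying $\nu_+$ to $\nu_-$ must preserve each circle. It therefore fixes $(0,0,1)$ and acts by $\varphi\mapsto s\varphi+\text{const}$ with $s\in\{1,-1\}$. On each circle it must send the mode $-\frac\pi2(a+h)$ of the first density to the mode $-\frac\pi2(a-h)$ of the second. The circles $(a,h)=(1,0)$ and $(2,0)$ force $s=1$, while $(1,0)$ and $(1,1)$ force $s=-1$. So the priors are not congruent.
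\end{proof}

\section{Conclusions}\label{sec_conc}

We have shown that the critical wealth curve at a single horizon determines every bounded prior up to congruence if and only if the market has one risky asset. In that market the value function of the constrained S-shaped problem near one critical wealth level also identifies the prior among bounded priors. With three or more risky assets, the critical wealth levels and value functions at all horizons may still fail to do so.

Three questions are left open. The first is whether one horizon identifies every unbounded prior when $d=1$; our proof uses exponential type both in Lemma \ref{lem_val} and in \eqref{growth}. The second is whether all horizons together identify a bounded prior when $d=2$. The third is stability, since our results give uniqueness but no error bound for recovering the prior from approximate data.

\end{document}
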